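# Near-Tight Bounds for Local Conflict Resolution in Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A hardware transactional system resolves each conflict locally, but it is judged by the total running time of all its transactions. Alistarh, Haider, Kübler and Nadiradze showed that local decisions are globally competitive if the online algorithm and the optimum face the same conflicts, and asked about more general models. We answer this question when conflicts arise from the execution itself.

In our model, synchronous threads run arbitrary sequences of transactions. The sequences are fixed by an oblivious adversary, and a retried transaction repeats its accesses. Each transaction accesses at most $k$ objects exclusively, and its length is unknown but lies in a known range of ratio $P$. We give a local, randomized, requestor-wins algorithm whose expected sum of running times is within $O(k\log 2P)$ of the best offline schedule in which conflicting transactions do not overlap. The ratio does not depend on the number of threads, objects or transactions. We also prove that every local algorithm has ratio $\Omega(\rho/\log^2 2\rho)$, where $\rho=k\log 2P$.

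For systems with lazy validation, we extend the upper bound, with weaker ratios, to shared reads and, separately, to an optimum that may overlap conflicting transactions.

## 1 Introduction

Online algorithms are often designed one decision at a time, in the hope that good individual decisions add up to a good execution. Transactional memory is a difficult case for this approach. When a transaction (the *requestor*) asks for an object held by another (the *receiver*), one of them must wait or abort. The choice shifts everything that the affected thread does later, so it also determines which conflicts occur next.

Alistarh et al. [1] studied a single such decision, which they called the *transactional conflict problem*: how long a grace period should the receiver get? They related it to ski rental and obtained a constant competitive ratio for the sum of running times. That global bound holds in a model where the adversary inflicts the same conflicts on the algorithm and on the optimum, and where conflicts are never cyclic. They left more general conflict models open.

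In this paper the adversary chooses only the programs and the order of the threads. A conflict occurs whenever two running transactions touch the same object.

**Contribution.** Threads are synchronous, the adversary is oblivious, and retries repeat the same accesses. Transactions access at most $k$ objects and have lengths in a known range $[\ell_0,P\ell_0]$. (In [1], $k$ denotes the length of a conflict chain, which we do not restrict.) Unless stated otherwise, accesses are exclusive, and the benchmark is the offline optimum that never overlaps conflicting transactions.

- We give a local requestor-wins algorithm that is $O(k\log 2P)$-competitive for the sum of running times. It learns accesses and lengths only by executing transactions, and it loses all the work of an aborted attempt (Section 5).
- Under lazy validation, we obtain ratio $O(k_w(k_r+1)\log 2P)$ for transactions that write at most $k_w$ objects and read at most $k_r$ others in shared mode (Section 6).
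- Under lazy validation with exclusive accesses, we obtain ratio $O(k^2\log(P\ell_0)\log 2P)$ against the *unrestricted* optimum, which may overlap conflicting transactions (Section 6).
- We prove that every local algorithm has ratio $\Omega(\rho/(\log 2k\,\log 2\rho))$, where $\rho=k\log 2P$. The bound needs no complexity assumption (Section 7).

**Techniques.** Random initial delays spread the threads out. The difficulty is that conflicts then move the threads in correlated ways, and over a long execution they might bunch up again. The usual remedy is to reserve logarithmic slack around every transaction, which makes the ratio grow with the size of the system.

We instead resolve conflicts *reversibly*. The requestor always wins, and the receiver's progress is frozen until the requestor gives the object back. Each turn is then a permutation of the states of the system, so the randomness of the initial delays is never lost. To show that congestion is unlikely, it suffices to count the congested states.

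Aborts seem to break this argument, since they erase work. We repair it with a grace period placed *after* the winner commits. During this period the loser silently re-executes up to the point where it was interrupted.

**Implications.** In this model, a local algorithm can guarantee a constant ratio exactly when both $k$ and $P$ are bounded. It needs no timestamps, no deadlock detection and no estimate of the contention. Our algorithms do use more than the single timer of [1]: they need random backoff, a common step counter, and a stack of claimants for each object. We have not optimized the constants, which are large.

## 2 Related Work

The competitive analysis of contention managers has concentrated on the makespan. For one transaction per thread and $s$ objects, Guerraoui, Herlihy and Pochon [6] proved that the timestamp-based Greedy manager is $O(s^2)$-competitive. Attiya et al. [4] improved this to $O(s)$, which is tight for deterministic work-conserving managers. Schneider and Wattenhofer [15] used random priorities to finish $n$ unit transactions of conflict degree $C$ in time $O(C\log n)$. Sharma and Busch [16] obtained ratio $O(\sqrt s\log 2P\log n)$ for balanced workloads with known lengths.

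The closest work on *sequences* of transactions is by Sharma, Estrade and Busch [17]. For $n$ threads with $N$ unit transactions each, their online algorithm has makespan $O(C\log(nN)+N\log^2(nN))$. They suggest that arbitrary durations cost a further factor proportional to the longest one. Making the loser wait for the winner appears in practical schedulers such as Steal-on-Abort [3]. We know of no earlier contention manager for transaction sequences whose ratio, under execution-dependent conflicts, is independent of the size of the system.

For $k=1$, the offline problem is job shop scheduling. We borrow random delays from Leighton, Maggs and Rao [10], and the interleaving of power-of-two length classes from Shmoys, Stein and Wein [18]; see [12] for a recent use. Queyranne and Sviridenko [14] gave offline min-sum guarantees that are polylogarithmic in the instance size. Guessing lengths by doubling is standard in scheduling with restarts, e.g. [7].

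The reversibility of preemptive last-in-first-out queues is classical [8]. Our states are heaps of pieces in the sense of Viennot [21], and we count them with a tree estimate familiar from cluster expansions [9]. Our lower bound combines jobs of different frequencies [5, 13], random lifts [2], and local indistinguishability [11].

## 3 Model and Preliminaries

### 3.1 Threads and Transactions

There are $n$ threads, and time proceeds in *steps* $1,2,\dots$. In each step every thread has one *turn*, in which it may execute one instruction. The order of turns is the same in all steps.

Each thread must commit a finite nonempty sequence of transactions, in order. A transaction of *length* $\ell$ consists of $\ell$ instructions. The last is the commit, and each of the others accesses a possibly empty set of objects. A transaction accesses at most $k\ge1$ objects in total, and $2\le\ell_0\le\ell\le P\ell_0$. Every attempt at a transaction follows the same instructions. Except in Theorem 3, every access is treated as a write.

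The adversary fixes the transactions and the order of turns before any coin is tossed. Our algorithms know $\ell_0$ and $P$. A thread sees an instruction only after it has executed the preceding ones.

We consider two kinds of system.

- With **eager detection**, executing an instruction takes ownership of the objects it accesses, until the attempt commits or aborts. If another thread owned one of them, that thread's attempt aborts and all its work is lost.
- With **lazy validation**, attempts run undisturbed. A commit succeeds if and only if no object accessed by the attempt has been written by another commit since the attempt first accessed it.

A thread may always wait or discard its own attempt. Grace periods for the receiver and the requestor-aborts policy are therefore available to algorithms.

The *span* of a transaction on an object $o$ is the interval from the first access to $o$ in its successful attempt to its commit. In both systems, **two transactions that write $o$ have disjoint spans on $o$**. With eager detection this follows from exclusive ownership. With lazy validation, the earlier commit would otherwise invalidate the later one.

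### 3.2 Local Algorithms and Cost Model

**Locality.** An algorithm is *local* if a turn of a thread reads and modifies only data kept at that thread, at the objects its transactions access, and at other threads that access those objects. Threads know the step number, and bookkeeping takes no extra time. This generous definition is meant for the lower bound. Our algorithms communicate only through the objects of the current transaction.

**Cost.** The running time of a transaction extends from the previous commit of its thread, or from time $0$, to its own commit. As in [1], the cost is the sum of all running times. It equals $\sum_i C_i$, where $C_i$ is the step of thread $i$'s last commit.

Two transactions *conflict* if one writes an object that the other accesses. Let $\mathrm{OPT}$ be the least cost of an offline schedule in which conflicting transactions occupy disjoint intervals of steps. This is the usual notion of an offline schedule in contention management [4, 16, 17]. An algorithm is *$\gamma$-competitive* if its expected cost is at most $\gamma\cdot\mathrm{OPT}$ on every input.

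Let $\mathrm{OPT}^\circ\le\mathrm{OPT}$ be the least cost of any execution that the system allows. The two can differ by a factor $\Omega(n)$. For example, take $n$ transactions of length $n$ that touch a common object just before committing.

We write $\log$ for the binary logarithm and $\ln^+x=\max(0,\ln x)$.

## 4 The Stack Process

We first analyze an idealized process in which an interrupted thread loses no work. Sections 5 and 6 implement it on real transactions.

### 4.1 Definition

Thread $i$ has a *program* of length $D_i\ge1$. At each *position* $x\in\mathbb Z$, the program *claims* a set $S_i(x)$ of at most $k$ objects. This set is empty unless $0<x<D_i$. Let $h_i(o)$ be the number of positions at which thread $i$ claims $o$.

A *state* consists of a position $x_i$ for each thread and, for each object, a *stack*, which is a linear order on the threads currently claiming it. We require the union of these orders to be acyclic. A thread is *on top* if it is at the top of every stack containing it. In particular, a thread with no claims is on top.

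In its turn, a thread that is on top makes a *move*: it leaves all its stacks, increases $x_i$ by one, and is pushed onto the stacks of its new claims. A thread that is not on top does nothing. A *tick* gives every thread one turn, in the fixed order.

The process runs in rounds $r=0,1,\dots$. Let $A_r$ be the set of threads taking part in round $r$, where $A_0$ contains all threads. Round $r$ has $B=2^r$ ticks and proceeds as follows.

1. All stacks are emptied. Each thread of $A_r$ *backs off* to an independent uniform position in $\{-B+1,\dots,0\}$.
2. The $B$ ticks are played. A thread is *unfinished* if it then has $x_i<D_i$.
3. Some subset $A_{r+1}$ of the unfinished threads continues. Each of them may replace its program by a suffix that starts at a position with no claims, renumbered as position $0$.

The choices in item 3 may depend on the past in any way.

Numbers $c_1,\dots,c_n$ *dominate* the programs if

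$$D_i\le c_i\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i:\,c_i\le t}h_i(o)\le t\quad\text{for all }o\text{ and }t>0. \tag{1}$$

Passing to suffixes preserves (1). In our applications, $c_i$ will be a constant multiple of thread $i$'s offline completion time.

### 4.2 Analysis

**Theorem 1.** *If $c_1,\dots,c_n$ dominate the programs, then*
$$\mathbb E\sum_{r\ge0}2^r|A_r|\le475\,k\sum_ic_i.$$

We first show that the process is reversible, and then count its states. Together, these facts bound the number of threads that survive a round.

**Lemma 1.** *A turn of any thread is a bijection on the set of states.*

*Proof.* A turn of thread $i$ fixes every state in which $i$ is not on top. A state in which $i$ is on top is specified by $x_i$ together with a state of the other threads. Every such pair occurs, because placing $i$ above everyone creates no cycle. On these pairs, the turn adds one to $x_i$ and changes nothing else. $\square$

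Fix a round with participants $A$, and let $D_i$ and $h_i$ refer to the programs used in it. For $U\subseteq A$, let $N(U)$ be the number of states of the threads of $U$ alone in which $0\le x_i<D_i$ for all $i\in U$.

**Lemma 2.** *Suppose that weights $z_i\ge0$ satisfy $\sum_{i\in A}z_ih_i(o)\le1/(ek)$ for every object $o$. Then*
$$\sum_{U\subseteq A}N(U)\prod_{i\in U}z_i\le\exp\Big(e\sum_{i\in A}z_iD_i\Big).$$

*Proof.* Form a graph whose vertices are the pairs $v=(i,x)$ with $0\le x<D_i$, and give $v$ weight $z_v=z_i$. Two vertices are adjacent if their claims intersect. The neighbors of any vertex have total weight at most $k\cdot1/(ek)=1/e$.

A choice of $U$ and of positions selects an induced subgraph $H$. A choice of stacks gives an acyclic orientation of $H$, from which the stacks can be recovered.

A multigraph has at most as many acyclic orientations as it has cycle-free edge sets. Indeed, both counts satisfy $F(H)=F(H-\epsilon)+F(H/\epsilon)$ for every non-loop edge $\epsilon$; for orientations this is Stanley's recurrence [19]. When no non-loop edge remains, the first count is at most $1$ and the second equals $1$. The sum in the lemma is therefore at most the total weight of all forests in our graph, where the weight of a forest is the product of its vertex weights.

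Let $Y_d(v)$ be the total weight of the trees rooted at $v$ of depth at most $d$, omitting the factor $z_v$. We have $Y_0(v)=1$. If $Y_d\le e$ everywhere, then
$$Y_{d+1}(v)\le\prod_{u\sim v}\big(1+z_uY_d(u)\big)\le\exp\Big(e\sum_{u\sim v}z_u\Big)\le e.$$
So the trees rooted at $v$ have total weight at most $ez_v$. Choosing a root in each component, the forests have total weight at most $\prod_v(1+ez_v)\le\exp(e\sum_iz_iD_i)$. $\square$

**Lemma 3.** *Let $K=4e^2k$. Conditioned on the past, the set $U$ of threads left unfinished by a round of $B$ ticks with participants $A$ satisfies*
$$\mathbb E|U|\le\frac{|A|}4+2\sum_{i}\ln^+\frac{Kc_i}{B}.$$

*Proof.* The round starts from one of $B^{|A|}$ equally likely states. By Lemma 1, distinct initial states lead to distinct final states.

A thread at a negative position always moves, so all final positions lie in $[0,B]$. A finished thread has no claims and has at most $B$ possible final positions. Hence, for each $U_0\subseteq A$,
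$$\Pr[U=U_0]\le\frac{N(U_0)\,B^{|A|-|U_0|}}{B^{|A|}}=\frac{N(U_0)}{B^{|U_0|}}. \tag{2}$$

Define the nonincreasing function
$$f(c)=\frac eB\min\Big\{1,\Big(\frac B{Kc}\Big)^2\Big\},$$
and put $z_i=f(c_i)$. Fix an object $o$, sort the threads by $c_i$, and let $H_i$ be the partial sums of the $h_i(o)$. By (1) we have $H_i\le c_i$, so $z_ih_i(o)\le\int_{H_{i-1}}^{H_i}f$. It follows that
$$\sum_iz_ih_i(o)\le\int_0^\infty f=\frac{2e}K\le\frac1{ek}.$$
We also have $z_iD_i\le c_if(c_i)\le e/K$. By (2) and Lemma 2,
$$\mathbb E\prod_{i\in U}(Bz_i)\le\exp(e^2|A|/K)\le\exp(|A|/4).$$

Jensen's inequality now gives $\mathbb E\sum_{i\in U}\ln(Bz_i)\le|A|/4$. Since $\ln(Bz_i)=1-2\ln^+(Kc_i/B)$, the lemma follows. $\square$

*Proof of Theorem 1.* Let $a_r=2^r\,\mathbb E|A_r|$. Then $a_0=n$, and Lemma 3 gives
$$a_{r+1}\le\frac{a_r}2+4\sum_i2^r\ln^+\frac{Kc_i}{2^r}.$$
For any $X>0$, comparing the $r$-th term with an integral over $[2^{r-1},2^r]$ shows that
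$$\sum_{r\ge0}2^r\ln^+\frac X{2^r}\le2\int_0^X\ln\frac Xy\,dy=2X.$$
Every partial sum $Z$ of the $a_r$ therefore satisfies $Z\le n+Z/2+8K\sum_ic_i$. As $c_i\ge1$, we get $Z\le(2+64e^2k)\sum_ic_i\le475k\sum_ic_i$. $\square$

### 4.3 From Ticks to Steps

Let $J=\lceil\log P\rceil+1$, and let $L_j=2^j\ell_0$ for $0\le j<J$. The *class* of a transaction of length $\ell$ is the least $j$ with $L_j\ge\ell$. For this $j$ we have $L_j<2\ell$.

Each object $o$ gets a separate stack $(o,j)$ for each class. Our programs will be concatenations of *segments*. A segment of class $j$ begins with $L_j$ *idle* moves, which claim nothing. It continues with one or more further moves, which claim only stacks of class $j$, and it ends with no claims.

Consider a round of $B$ ticks. For each $j$ and each $m\ge1$ with $mL_j<B$, let *block* $(j,m)$ consist of the ticks of the round in $(mL_j,(m+1)L_j]$. We give this block a *window* of $bL_j$ consecutive steps, where $b$ is a parameter. The windows follow one another in nondecreasing order of $mL_j$, with ties broken by class.

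In $L_j$ of the steps of its window, the ticks of the block are played, one tick per step, for the non-idle moves of class $j$ only. The remaining steps are available to the implementation.

**Lemma 4.** *The windows reproduce the stack process exactly. Each thread plays its segments in order, and no window serves two segments of the same thread. A round of $B$ ticks takes at most $bJB$ steps.*

*Proof.* Idle moves and backoff moves are never blocked and affect no other thread, so they need not be played. Different classes use different stacks. Thus the only information passed between classes is the tick at which a segment starts.

Suppose that a thread ends a segment, or its backoff, at tick $t\ge0$, and that its next segment has class $j$. Its next non-idle move is at tick $t+L_j+1$. If this tick is within the round, it lies in block $(j,m)$ with $m=\lfloor t/L_j\rfloor+1$. Since $mL_j>t$, this window comes after every window containing tick $t$. So the thread knows in time when to join.

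Finally, class $j$ has fewer than $B/L_j$ windows, of $bL_j$ steps each. $\square$

In all our algorithms, a thread starts each round at its first uncommitted transaction, and it leaves the process once it has committed everything. By Theorem 1 and Lemma 4, the expected cost is at most

$$475\,bJk\sum_ic_i. \tag{3}$$

## 5 Analysis for Requestor Wins

We now implement the stack process in a system where losing an object destroys the current attempt.

**Theorem 2.** *With eager detection and exclusive accesses, there is a local randomized algorithm, in which the requestor wins every conflict, whose expected sum of running times is $O(k\log2P)\cdot\mathrm{OPT}$. The algorithm does not need to know $n$ or $k$.*

**The programs.** A transaction of length $\ell$ and class $j^*$ contributes one segment, called a *trial*, for each of the classes $j=0,\dots,j^*$ in turn. With $L=L_j$, a trial has three parts:

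1. $L$ idle moves.
2. $\min(\ell,L)$ *work moves*. The $s$-th of these executes instruction $s$. After it, the thread claims $(o,j)$ for every object $o$ accessed by instructions $1,\dots,s$.
3. $L$ *grace moves*. The claims are kept until the last of these, which drops them all.

If $\ell\le L$, the last work move commits the transaction. Otherwise the thread discards its attempt immediately after that move. During the grace moves, the thread therefore owns nothing and merely keeps its place in the stacks. The programs depend only on the workload, although the threads discover them gradually.

**Recovering from aborts.** A thread is *open* if it has made some, but not all, of the work moves of its trial. One thread is *above* another if it is higher in a stack containing both. An open thread is *exposed* if no open thread is above it.

> **Algorithm 1.** A turn of thread $v$ while a tick is being played.
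>
> 1. If $v$ is on top, it makes its next move.
> 2. Otherwise, suppose that $v$ is exposed and that its current attempt has executed fewer instructions than $v$ has made work moves in this trial. Then $v$ *replays*: it executes the next instruction of the attempt, without changing its position or any stack.
> 3. Otherwise $v$ waits.
>
> Executing an instruction aborts any other owner of its objects. An aborted thread keeps its position and its places in the stacks.

**Windows.** We take $b=2$. At the end of a window of class $j$, each open thread of that class records how many instructions its attempt has executed, and discards the attempt. In the first half of the next window of class $j$ in the same round, it re-executes that many instructions. These attempts coexisted before, so they do not conflict. The ticks are played in the second half.

Each class thus resumes exactly where it stopped, and we may analyze it as if it ran alone and without interruption. It remains to check that a thread never has lost work to redo when it is due to move.

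**Lemma 5.** *Whenever a thread $v$ is about to make work move $s+1$, its current attempt has executed exactly $s$ instructions.*

*Proof.* We use induction over turns. The case $s=0$ is clear, so let $s\ge1$. Let $t_0$ be the latest earlier turn that contains a work move made either by $v$, or by a thread that is above $v$ after that move. Thread $v$ is open and makes no move between $t_0$ and the present turn.

First, $v$ is exposed throughout this period. An open thread above $v$ stays above $v$ until its trial ends. Before $v$ could be on top, that thread would have to make another work move, contradicting the choice of $t_0$.

Second, $v$ is not aborted in this period. Note that $v$ claims everything it owns. A work move taking one of its objects would leave the mover above $v$, which again contradicts the choice of $t_0$. A replaying thread taking one of its objects would be open and share a stack with $v$. It cannot be above $v$, since $v$ is exposed. It cannot be below $v$, since it is itself exposed.

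If the move at $t_0$ was made by $v$, then its attempt had executed $s$ instructions at that point, and we are done.

Otherwise the move was made by a thread $u$ above $v$. Since $v$ is now on top, $u$ has made all $L$ of its grace moves after $t_0$. Between any two consecutive turns of $u$ there is a turn of $v$. So $v$ has had at least $L>s$ turns in which to replay undisturbed, and its attempt has reached exactly $s$ instructions. $\square$

*Proof of Theorem 2.* By Lemmas 4 and 5, positions and stacks evolve exactly as in the stack process, and every completed final trial commits its transaction.

For a transaction of length $\ell$ we have $\sum_{j\le j^*}L_j<4\ell$. Its trials therefore have at most $12\ell$ moves in total. They claim any one stack $(o,j)$ at no more than $2L_j\le4\ell$ positions.

Let $C_i^*$ be the completion times in an optimal schedule, and put $c_i=12C_i^*$. The transactions of thread $i$ have total length at most $C_i^*$, so $D_i\le c_i$. Now consider the transactions that access $o$ and belong to threads with $c_i\le t$. The optimum runs them in disjoint intervals by time $t/12$, so their total length is at most $t/12$. Hence (1) holds, and (3) bounds the expected cost by $O(Jk)\cdot\mathrm{OPT}$. $\square$

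## 6 Analysis for Lazy Validation

With lazy validation, a thread can learn its next transaction by executing it once and discarding the result, as in the reconnaissance queries of [20]. This lets us handle shared reads, and also the stronger benchmark $\mathrm{OPT}^\circ$.

### 6.1 Appointments

Each transaction $T$ contributes two segments. The first has class $0$. After its idle moves, it executes the $\ell-1$ instructions before the commit, one per move, and claims nothing. This attempt is paused outside the steps in which its moves are played, and is then discarded. The thread now knows $T$ and its class $j$. Write $L=L_j$.

The second segment has class $j$. For each object $o$ written by $T$, we will choose a *radius* $g(T,o)\in\{1,\dots,L\}$. After its idle moves, the segment has $2L+2$ further moves. After the $y$-th of them, the thread claims $(o,j)$ if and only if $|y-(L+1)|\le g(T,o)$. The tick of move $y=L+1$ is the *appointment* $a(T)$. The transaction will commit in the window of class $j$ that contains its appointment.

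Together the two segments have at most $9\ell$ moves, and they claim $(o,j)$ at $2g(T,o)+1\le3g(T,o)$ positions.

**Lemma 6.** *If two transactions $T,T'$ of the same class both write $o$ and have appointments in the same round, then*
$$|a(T)-a(T')|\ge\min\{g(T,o),g(T',o)\}.$$

*Proof.* Assume that $T$ makes its appointment move first. If $T'$ begins to claim $o$ only after that move, then it needs $g(T',o)$ further moves to reach its own appointment. Otherwise $T'$ is already in the stack, below $T$. It then cannot move until $T$ drops $o$, which takes $g(T,o)+1$ moves. Each thread makes at most one move per tick. $\square$

### 6.2 Shared Reads

**Theorem 3.** *With lazy validation, suppose that each transaction writes at most $k_w\ge1$ objects and only reads at most $k_r$ others, where $k_r$ is known. Then there is a local randomized algorithm with expected cost $O(k_w(k_r+1)\log2P)\cdot\mathrm{OPT}$.*

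*Proof.* Set every radius to $L$, and take $b=k_r+2$. A window first plays its $L$ ticks. In the remaining $(k_r+1)L$ steps, each transaction with an appointment in the block is attempted repeatedly until it commits.

By Lemma 6, these transactions have pairwise disjoint write sets. So at most $k_r$ of them write an object accessed by a given $T$, apart from $T$ itself. Each commits once, and therefore invalidates at most one attempt of $T$. Hence $T$ commits within $k_r+1$ attempts.

A position claims at most $k_w$ stacks, and a transaction claims each of its stacks at no more than $6\ell$ positions. Writers of a common object do not overlap in the optimum. As in Theorem 2, the numbers $c_i=12C_i^*$ dominate the programs. Now apply (3) with $k_w$ in place of $k$. $\square$

### 6.3 The Unrestricted Optimum

**Theorem 4.** *With lazy validation, exclusive accesses and known $k$, there is a local randomized algorithm with expected cost $O(k^2\log(P\ell_0)\log2P)\cdot\mathrm{OPT}^\circ$.*

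*Proof.* If $T$ first accesses $o$ in instruction $s$, set $g(T,o)=\ell-s$. In any execution, the span of $T$ on $o$ crosses at least $g(T,o)$ boundaries between steps. Spans on $o$ are disjoint, so the radii on $o$ of the transactions committed by time $t$ sum to at most $t$. Hence twelve times the completion times of an execution achieving $\mathrm{OPT}^\circ$ dominate the programs.

It remains to commit all transactions of a block within a short window. Number the ticks of the block $1,\dots,L$. For a transaction $T$ with an appointment in it, let
$$I(T,o)=[\,a(T)-g(T,o),\ a(T)\,].$$

For a fixed object $o$, an integer $x$ lies in at most $2\lceil\log L\rceil$ of these intervals. To see this, consider the intervals containing $x$ whose radius is in $[2^p,2^{p+1})$. Their appointments lie in $[x,x+2^{p+1})$, and by Lemma 6 they are at least $2^p$ apart. So there are at most two of them. All radii are less than $L$, so $p$ takes at most $\lceil\log L\rceil$ values.

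After playing its ticks, the window uses $L$ steps to color the transactions with $Q=2k\lceil\log L\rceil$ colors, in *decreasing* order of appointment. In the $y$-th of these steps, each $T$ with $a(T)=L+1-y$ uses its turn to choose a color. It avoids every color that is recorded, at one of its objects, with an interval containing $a(T)$. By the bound above, fewer than $Q$ colors are excluded. It then records its color and $I(T,o)$ at each of its objects $o$.

Suppose that $T'$ was colored before $T$ and that $I(T',o)$ meets $I(T,o)$. Since $a(T')\ge a(T)$, the interval $I(T',o)$ contains $a(T)$, so the two colors differ. Thus transactions of equal color have disjoint intervals on every common object.

Finally, each color gets $2L$ steps of its own. In them, $T$ runs without pauses and commits in step $L+a(T)$. Its span on $o$ is $I(T,o)$ shifted by $L$, so every commit succeeds.

The window needs $(2+2Q)L$ steps. Since $L<2P\ell_0$, we can take $b=O(k\log(P\ell_0))$ in (3). $\square$

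## 7 A Lower Bound for Local Algorithms

The next theorem shows that the ratio $\rho$ of Theorem 2 is optimal up to a factor $O(\log^2 2\rho)$.

**Theorem 5.** *Fix $k\ge1$, $P\ge1$ and $\ell_0\ge2$, and let $\rho=k\log2P$. With either eager detection or lazy validation, every local randomized algorithm has competitive ratio*
$$\Omega\Big(\frac{\rho}{\log2k\,\log2\rho}\Big).$$
*This holds even if threads have distinct names, share their random bits, and know $n$ and their own future transactions.*

*Proof.* We associate a workload with a graph. It can be finished quickly if the graph is bipartite, and it cannot if the graph has only small independent sets. We then show that a local algorithm cannot tell these cases apart.

**The workloads.** Let
$$R=16k,\qquad d=\max\Big\{1,\Big\lfloor\frac{\log P}{3\log R}\Big\rfloor\Big\},\qquad q=kd.$$
There are $q$ *types*, with $k$ types on each of the *levels* $0,\dots,d-1$. If $d\ge2$, put $\Lambda_j=\ell_0q^2R^j$. Since $q\le R^d$, these lengths are at most $\ell_0R^{3d}\le P\ell_0$. If $d=1$, put $\Lambda_0=\ell_0$. Let $D=\Lambda_{d-1}$.

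A *lift* is a graph whose vertices are split into the $q$ types, and whose edges form a perfect matching between each two types. Given a lift $G$, create a thread and an object $o_v$ for every vertex $v$. Also create an object for every edge within a level.

A thread $v$ of level $j$ repeats the following $D/\Lambda_j$ times:

- one *long* transaction of length $\Lambda_j$, whose first instruction accesses $o_v$ and the $k-1$ edge objects at $v$;
- for each neighbor $u$ of higher level, in order of type, a *probe* of length $\ell_0$, whose first instruction accesses $o_u$.

**Bipartite lifts are easy.** Run one side of $G$ and then the other. Within a side, only probes can conflict, and two threads that probe the same object have different types.

Cut time into slots of $\ell_0$ steps, and let type $a$ probe only in slots congruent to $a$ modulo $q$. If $d\ge2$, the probes of one repetition take at most $(q-1)(q+1)\ell_0\le\Lambda_j$ steps, including waiting. If $d=1$, there are no probes. Each side thus finishes in $2D$ steps, and
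$$\mathrm{OPT}\le4Dn. \tag{4}$$

**Lifts with small independent sets are hard.** Suppose that every independent set of $G$ has at most $\alpha n$ vertices, and that some execution finishes $n/2$ threads by time $t$.

The span of a long transaction of level $j$ crosses at least $\Lambda_j-1$ step boundaries. Call its thread *busy* at the last $\Lambda_j-1$ of them. A finished thread is busy at $D/2$ or more boundaries.

Neighbors on the same level are never busy together. Now let $v$ and $u$ be neighbors on levels $j<j'$. Between two long transactions of $v$ there is a successful probe of $o_u$. So the span of a long transaction of $u$ meets the span of at most one long transaction of $v$. The two threads are therefore busy together at no more than $(D/\Lambda_{j'})\Lambda_j=DR^{-(j'-j)}$ boundaries.

Summing over neighbors, a thread shares at most $2kD/(R-1)\le D/4$ of its busy boundaries. Thus each finished thread is busy, with no busy neighbor, at $D/4$ or more boundaries. At any one boundary, such threads form an independent set. Hence $(n/2)(D/4)\le\alpha nt$, that is,
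$$t\ge\frac D{8\alpha}. \tag{5}$$

**A hard lift exists.** Let $H$ be a lift with $N$ vertices of each type and independent uniformly random matchings. Put $\sigma=\lceil2\ln q\rceil+4$.

Consider a vertex set with $x_aN$ vertices of type $a$, where $\sum_ax_a=\sigma$. Since $x_a\le1$, it is independent with probability at most
$$\prod_{a<a'}(1-x_{a'})^{x_aN}\le\exp\big(-N\sigma(\sigma-1)/2\big).$$
There are at most $(eq)^{\sigma N}$ sets of size $\sigma N$. So, except with probability $e^{-\sigma N/2}$, none is independent, and $\alpha=\sigma/q$ is valid for $H$.

The expected number of cycles of any fixed length is bounded independently of $N$, and degrees are less than $q$. Hence, for any fixed radius and all large $N$, we can choose $H$ so that, in addition, the balls of that radius around at least $7/8$ of its vertices are trees.

**The two cases look alike.** Let $G_0$ consist of two disjoint copies of $H$. Let $G_1$ be the bipartite double cover of $H$, which joins $(u,0)$ to $(v,1)$ whenever $u$ and $v$ are adjacent. Both are lifts on $V(H)\times\{0,1\}$, with the same number of objects. In both, name the threads and the objects by uniformly random permutations.

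Color $H$ with at most $q^4$ colors so that distinct vertices within distance $4$ get different colors. Order the turns by color, then by vertex of $H$, then by the second coordinate.

A turn touches only data within distance $2$ of its thread. So it can directly affect another turn only if the two threads are within distance $4$. Inside one step, a chain of such effects contains at most two turns of each color.

Consequently, whether a thread finishes by time $t$ depends only on the random bits and on a ball around it, with its types, names and turn order. The radius of this ball depends only on $q$ and $t$. If the corresponding ball of $H$ is a tree, then these data have the same distribution in $G_0$ and in $G_1$.

**Conclusion.** Suppose that the algorithm is $\gamma$-competitive. Let $t=\lfloor32\gamma D\rfloor$, and choose $H$ for the corresponding radius.

By (4), on $G_1$ the expected number of threads unfinished at time $t$ is at most $n/8$. So in expectation at least $3n/4$ threads both have tree balls and finish by time $t$. The same is then true on $G_0$, and some execution on $G_0$ finishes at least $n/2$ threads.

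Applying (5) to $G_0$ gives $\gamma\ge q/(256\sigma)=\Omega(q/\log2q)$. Since $\Omega(\rho/\log2k)\le q\le\rho$, the theorem follows. $\square$

In particular, the ratio is $\Omega(\log P/\log\log P)$ for large $P$ even when every transaction accesses a single object.

## 8 Throughput and Makespan

A small sum of running times does not prevent a few threads from finishing late. If the last thread is what matters, it suffices to lengthen the rounds more slowly.

**Corollary 1.** *In the setting of Theorem 2, suppose that $n$ is known. Then there is a local algorithm with expected makespan $O(k\log2P\,\log2n)\cdot M^*$, where $M^*$ is the least makespan of a schedule that never overlaps conflicting transactions.*

*Proof.* Use each round length $B$ for a *phase* of $\lceil\log_4n\rceil+1$ consecutive rounds before doubling it. The numbers $c_i=12M^*$ dominate the programs.

Once $B\ge12KM^*$, Lemma 3 shows that each round divides the expected number of remaining threads by at least four. Whatever happened earlier, each such phase therefore finishes all threads with probability at least $3/4$. Phase lengths only double, so the expected makespan is within a constant factor of the length of the first such phase, which is $O(JKM^*\log2n)$. $\square$

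## 9 Conclusion

We have determined, up to lower-order logarithmic factors, the best ratio that local conflict resolution can guarantee for the sum of running times, for exclusive accesses and the non-overlapping optimum. The answer is $k\log2P$, whatever the size of the system. The upper bound rests on one property: if the requestor always wins, and then waits long enough for its victims to recover, conflicts preserve the randomness of the backoff.

Several questions remain. Against the unrestricted optimum, Theorems 4 and 5 leave a roughly quadratic gap for constant $\ell_0$, and our upper bound needs lazy validation. We do not know whether the product $k_w(k_r+1)$ in Theorem 3 is necessary. Finally, it is open whether a ratio independent of the system size can be achieved with timers and backoff alone, without stacks or a common step counter.
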